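# Escaping Weak Saddle Points at Every Step Size: What the Noise of Two-point Estimators Does

Claude

*Autonomous unpublished manuscript*

## Abstract

The Gaussian two-point gradient estimator is known to escape saddle points when the step size $\eta$ is small enough for its noise to be treated as an error term. We ask what the noise itself does. We study the exponential rate $\lambda$ at which the method leaves a saddle with a weak negative eigenvalue $-\gamma$ of multiplicity $k$. The rate is governed by the tail index $\alpha$ of the dynamics in the positively curved directions. For $0<\alpha<2$,

$$\lambda=\eta\gamma+\Big(\frac{C}{\Gamma((k-\alpha)/2)}+o(1)\Big)\gamma^{\alpha},\qquad C>0,\quad \gamma\downarrow0 .$$

Together with the remaining cases, this shows that at **every** step size the method leaves weak saddles at least at the gradient descent rate $\eta\gamma$, to leading order. For $\alpha<1$ it is polynomially faster. The same effect destabilizes minima: a minimizer with sufficiently weak curvature in some directions is almost surely stable if $\alpha>1$ and unstable if $\alpha<1$. We also prove that saddles with two negative eigenvalues repel at every step size. With Rademacher directions, in contrast, a strict saddle can attract every initial point.

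## 1 Introduction

A two-point estimator replaces the gradient by a finite difference along one random direction (Spall, 1992; Nesterov and Spokoiny, 2017). Ren, Tang and Li (2023) proved that this estimator, combined with a small isotropic perturbation, escapes saddle points efficiently. Their proof makes the perturbation dominate the estimator's own noise, using a step size proportional to the negative curvature. They note that the noise might either assist or obstruct the escape, and their analysis does not need to decide which.

Both outcomes are plausible. The mean iterate on a quadratic follows gradient descent and leaves the saddle. However, the noise is multiplicative, and multiplicative noise can drive almost every trajectory to a point from which the mean diverges. Stochastic gradient descent (SGD) can converge to local maxima in this way (Ziyin et al., 2022). This leads to our question.

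> **Does the noise of a two-point estimator speed up, slow down, or prevent the escape from a saddle point?**

**Our Contribution.** We answer this for weak saddles, which determine the complexity of finding second-order stationary points, with no restriction on the step size (Theorem 1). There is a phase transition at the step size where the positively curved directions lose *first-moment* stability. Before it, the noise has no leading-order effect. After it, the escape time drops from order $1/\gamma$ to order $\gamma^{-\alpha}$. The same transition is the almost sure stability threshold for ill-conditioned minima (Corollary 1).

We also give dimension-free bounds for saddles of any strength (Theorem 2), and show that discrete direction laws can be trapped (Theorem 3).

| Result | Step size | Conclusion at a saddle with Hessian $H$ |
|---|---|---|
| Ren et al. (2023) | $\tilde O(\gamma/(d\max\{L,L^2\}))$ | escape in $\tilde O(1/(\eta\gamma))$ steps |
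| Needell et al. (2022) | $\tilde O(1/\Vert H\Vert_*)$ | finite-horizon growth on quadratics, with constant probability |
| Theorem 2(a) | $\le c/\Vert H\Vert_*$ | $\lambda=(1+O(\sqrt{\eta\Vert H\Vert_*}))\,\eta\gamma$ |
| Theorem 2(b) | any | $\lambda>0$ if $H$ has two negative eigenvalues |
| Theorem 1 | any | $\lambda\ge(1-o(1))\eta\gamma$, with exact asymptotics if $\alpha>0$ |

*Table 1. Here $L$ is the Lipschitz constant of the gradient and $\Vert\cdot\Vert_*$ is the nuclear norm.*

*Related Work.* See Appendix A.

## 2 Problem Setup

**Assumption 1.** The function $f:\mathbb R^d\to\mathbb R$ has a Lipschitz gradient and a Lipschitz Hessian. Moreover $\nabla f(0)=0$, and $H=\nabla^2f(0)$ is invertible.

**Algorithm 1** (ZOPGD of Ren et al., with one direction per step). Draw independent $Z_t\sim N(0,I)$ and $Y_t\sim N(0,r^2I/d)$, and set

$$x_t=x_{t-1}-\eta\Big(\frac{f(x_{t-1}+uZ_t)-f(x_{t-1}-uZ_t)}{2u}Z_t+Y_t\Big).$$

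For $f(x)=\frac12x^\top Hx$ and $r=0$, the update is exactly $x_t=M_tx_{t-1}$, where

$$M_t=I-Z_tZ_t^\top K,\qquad K=\eta H .$$

Write $\Pi_t=M_t\cdots M_1$.

**Definition 1.** The *escape rate* is the Lyapunov exponent $\lambda(K)=\lim_t t^{-1}\mathbb E\log\Vert\Pi_t\Vert$.

On the quadratic, $t^{-1}\log\Vert x_t\Vert\to\lambda(K)$ almost surely for every $x_0\ne0$ (Lemma 1). The rate also determines the escape time of the full algorithm.

**Proposition 1.** *Suppose Assumption 1 holds and $\lambda=\lambda(\eta H)>0$. Run Algorithm 1 from $x_0=0$ with $0<u^2\le r$, and let $\tau=\min\{t:\Vert x_t\Vert>\delta\}$. Then*

$$\lim_{\delta\to0}\limsup_{r\to0}\Big|\frac{\lambda\,\mathbb E\tau}{\log(1/r)}-1\Big|=0 .$$

**Definition 2.** For $K=A\succ0$, let $\Lambda(p)=\lim_t t^{-1}\log\mathbb E\Vert\Pi_t\Vert^p$. The *tail index* is $\alpha(A)=\sup\{p>0:\Lambda(p)<0\}$, with $\sup\emptyset=0$.

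The conditions $\alpha>2$, $\alpha>1$ and $\alpha>0$ mean exponential stability in mean square, in first moment, and almost surely, respectively.

**Theorem 1 (Main result).** *Fix any $\eta>0$, $k\ge1$ and $H_+\succ0$. Put $A=\eta H_+$ and $\alpha=\alpha(A)$. Let $\lambda$ be the escape rate for $H=\operatorname{diag}(-\gamma I_k,H_+)$. As $\gamma\downarrow0$, the following hold.*

1. *If $\alpha\ge2$, then $\lambda=\eta\gamma+O(\gamma^\beta)$ for every $\beta<2$.*
2. *If $0<\alpha<2$, there is $C_A>0$, depending only on $A$, such that*
$$\lambda=\eta\gamma+\Big(C_A\frac{\Gamma(k/2)}{\Gamma((k-\alpha)/2)}+o(1)\Big)(\eta\gamma)^\alpha,\qquad\text{where } 1/\Gamma(0):=0 .$$
3. *If $\alpha=0$, then $\lambda\ge c/\log(1/\gamma)$ for some $c>0$.*

*In particular, $\lambda/(\eta\gamma)\to1$ if $\alpha\ge1$, and $\lambda/(\eta\gamma)\to\infty$ if $\alpha<1$.*

**Remark 1.** In part 2 the noise helps if $\alpha<k$ and hurts if $\alpha>k$. It therefore hurts only when $k=1$ and $\alpha>1$, and there its effect is of lower order.

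**Corollary 1 (Ill-conditioned minima).** *Fix $A,B\succ0$. For all small $\varepsilon>0$, the rate $\lambda(\operatorname{diag}(\varepsilon B,A))$ is negative if $\alpha(A)>1$ and positive if $\alpha(A)<1$.*

**Remark 2.** For $0<\alpha<1$, the iteration converges when the extra directions are exactly flat and diverges when they are slightly convex. The acceleration in Theorem 1 thus ignores the sign of the curvature, and we do not propose it as a faster optimization method. Conjugation by $K^{1/2}$ turns $M_t$ into $I-a_ta_t^\top$ with $a_t\sim N(0,K)$. Hence Corollary 1 also applies to single-sample SGD on noiseless Gaussian least squares.

**Theorem 2 (Saddles of any strength).** *Let $H$ be invertible, with two smallest eigenvalues $-\gamma\le-\gamma_2$ and $\gamma>0$. Put $\lambda=\lambda(\eta H)$.*

*(a) There are absolute constants $c,C>0$ such that $\eta\Vert H\Vert_*\le c$ implies $|\lambda-\eta\gamma|\le C\sqrt{\eta\Vert H\Vert_*}\,\eta\gamma$.*

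*(b) If $\gamma_2>0$, then $\lambda\ge\int_0^\infty e^{-s}\log(1+\eta\gamma_2s)\,ds>0$ for every $\eta$.*

*(c) Always $\lambda\ge\mathbb E\log(1+\eta\gamma G^2)-0.3$, where $G\sim N(0,1)$. This is positive when $\eta\gamma\ge1$.*

**Theorem 3 (Discrete directions can be trapped).** *Replace the Gaussian by a direction law with finite variance and $d\ge2$ linearly independent atoms. Take $r=0$ and any $\eta>0$.*

*(a) For each $1\le j\le d/2$ there is an invertible $H$ with $j$ negative eigenvalues such that, on $\frac12x^\top Hx$, the method almost surely reaches the saddle in finitely many steps from every initial point. The escape rate is negative on a neighborhood of $(\eta,H)$.*

*(b) For Rademacher directions in $d=2$ and any $a>3/2$, such examples exist with $\eta H$ having eigenvalues $a$ and $-\varepsilon_i$, for a sequence $\varepsilon_i\downarrow0$.*

**Comparison to gradient-based methods.** Gradient descent expands the negative direction at rate $\log(1+\eta\gamma)\sim\eta\gamma$. The Gaussian two-point method matches or exceeds this at weak saddles. By Theorem 3(b), unbiasedness and bounded noise alone do not imply that conclusion.

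**Comparison to existing zeroth-order methods.** Theorem 2(a) allows $\eta=c/(dL)$. This gives a rate of order $\gamma/(dL)$, against at most $\gamma^2/(dL^2)$ at the step size analyzed by Ren et al. Our results are local, so they do not replace that paper's global complexity bound. Song et al. (2026) located the threshold $\alpha=2$ for minima. Corollary 1 concerns almost sure behavior, which second moments do not determine.

## 3 Proof strategy and key challenges

### 3.1 Weak curvature

**Challenge.** Put $\varepsilon=\eta\gamma$. The noise in the weak directions is driven by the gradient in the strong directions, which has a power-law tail. For $\alpha<2$, rare bursts invalidate a Taylor expansion in $\varepsilon$. For $\alpha<1$, the bursts dominate the drift. Each burst can move the iterate toward or away from the saddle, so a concentration bound cannot determine the sign of their total effect.

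**High-level proof outline.**

**(i)** At $\varepsilon=0$, the weak coordinates converge to a random limit $y_\infty$, which is conditionally Gaussian. The potential $V(x)=\mathbb E\log\Vert y_\infty\Vert$ has zero drift, so it already accounts for all future bursts.

**(ii)** For $\varepsilon>0$, the escape rate equals the stationary mean of the change in $V$ caused by the $O(\varepsilon)$ part of one step.

**(iii)** Near the weak subspace, $V$ has a cusp of order $\alpha$. An explicit integral gives its coefficient, and a truncation argument shows that the remaining constant is positive.

### 3.2 Arbitrary curvature

**Challenge.** Symmetric noise on a line can decrease the expected logarithm of the distance to the origin.

**High-level proof outline.** For small steps, we compensate for this loss by adding a bounded angular term to the logarithm. With two negative directions, we identify their span with $\mathbb C$. One step is then a holomorphic polynomial in the phase of $Z_t$, and Jensen's formula rules out any loss.

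## 4 An example

Let $f(x)=\frac12x_1^2-\frac\gamma2x_2^2$, so that $\Lambda(p)=\log\mathbb E|1-\eta G^2|^p$. For each $p>0$ this is negative for small $\eta$ and positive for large $\eta$. Hence every $\alpha>0$ occurs. We have $\alpha=2$ at $\eta=2/3$. Numerically, $\alpha=1$ at $\eta\approx1.05$, and $\alpha$ reaches $0$ at $\eta\approx2.42$.

Take $\eta=7/4$, for which $0<\alpha<1$.

- Gradient descent is stable in $x_1$ and escapes at a rate of order $\gamma$.
- The Gaussian two-point method escapes at a rate of order $\gamma^\alpha$.
- Along a sequence $\gamma\downarrow0$, the Rademacher method converges almost surely to the saddle of a suitably rotated $f$.

## 5 Conclusion

Gaussian two-point noise does not slow the escape from a weak saddle to leading order, whatever the step size. Past the first-moment threshold it accelerates the escape and destabilizes ill-conditioned minima.

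We have not proved that $\lambda>0$ for every saddle and every step size. The remaining case has exactly one negative eigenvalue, $\eta\Vert H\Vert_*>c$, and $\eta\gamma$ between an $A$-dependent positive constant and $1$. We conjecture that $\lambda>0$ there too.

## Appendix A. Related Work

**Saddle points and multiplicative noise.** Ziyin et al. (2022, 2023) use logarithmic growth rates to exhibit attracting maxima and saddles for SGD. Chen et al. (2023) use Lyapunov exponents to prove saddle avoidance for randomized coordinate descent with small random steps. Needell et al. (2022) use the matrices $M_t$ to test positive semidefiniteness, and prove finite-horizon growth by a second-moment argument.

**Stability at minima.** Song et al. (2026) characterize mean-square stability of two-point methods. Gürbüzbalaban et al. (2021) and Damek and Mentemeier (2024) study the tail index of the equivalent SGD recursion.

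**Singular Lyapunov exponents.** The closest mathematical precedent is the fractional power law predicted by Derrida and Hilhorst (1983) for positive $2\times2$ Ising transfer matrices. Genovese et al. (2017) proved it for tail index in $(0,1)$. Havret (2019) treated larger indices, and Giacomin and Greenblatt (2022) the inverse-logarithmic critical case. The idea that a power-law tail produces a fractional exponent is due to this line of work. Our matrices have arbitrary dimension and entries of both signs. The sign of the singular term, which decides whether the saddle repels, therefore has to be computed.

## Appendix B. Proof Roadmap

Appendix C collects the probabilistic tools, and Appendix D constructs the potential. Appendix E proves Theorem 1 and Corollary 1. Appendix F proves Theorems 2 and 3, and Appendix G proves Proposition 1.

**Notation.** The letter $G$ denotes a standard normal variable independent of everything else. Constants $c,C$ may change between lines, and do not depend on $\varepsilon$, $r$ or the current point. The letter $\Xi$ denotes a nonnegative random variable with all moments bounded by such constants.

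## Appendix C. Probabilistic tools

### C.1 Negative moments

Let $Q\ne0$ be a polynomial of degree at most two in standard Gaussians. Carbery and Wright (2001) proved that $\mathbb P(|Q|\le s\Vert Q\Vert_{L^2})\le C\sqrt s$, with $C$ absolute. We use the consequence

$$\mathbb E|Q|^{-1/4}\le C\Vert Q\Vert_{L^2}^{-1/4},\quad\text{together with}\quad\operatorname{Var}[(a^\top Z)(g^\top Z)]\ge\Vert a\Vert^2\Vert g\Vert^2 .\tag{1}$$

If $\log|X|$ has a bounded density, direct integration gives the first bound below for $0<q<1$. The second follows from the first and the bounded density of $G$.

$$\sup_{s\in\mathbb R}\mathbb E|1+sX|^{-q}<\infty,\qquad\mathbb E|a+sG|^{-q}\le C_q(|a|+|s|)^{-q}.\tag{2}$$

### C.2 A formula for the escape rate

The next lemma is a form of the formula of Furstenberg (1963).

**Lemma 1.** *Let $K$ be symmetric and invertible. For unit $x$, $t^{-1}\log\Vert\Pi_tx\Vert\to\lambda(K)$ almost surely, and the expectations converge uniformly in $x$. The chain $x\mapsto Mx/\Vert Mx\Vert$ has a stationary law $\nu$, which gives no mass to proper subspaces. If $\Psi(x)-\log\Vert x\Vert$ is a bounded measurable function of $x/\Vert x\Vert$, then*

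$$\lambda(K)=\int\mathbb E[\Psi(Mx)-\Psi(x)]\,\nu(dx).\tag{3}$$

*Proof.* Let $\theta$ be a top right singular vector of $M_t\cdots M_2$. Then

$$\Vert M_t\cdots M_2\Vert\,|\theta^\top M_1x|\le\Vert\Pi_tx\Vert\le\Vert\Pi_t\Vert .$$

By (1), $\mathbb E|\theta^\top M_1x|^{-1/4}\le C$. This gives the uniform convergence of expectations. The almost sure statement follows from Borel–Cantelli and the almost sure convergence of $t^{-1}\log\Vert\Pi_t\Vert$ (Furstenberg and Kesten, 1960).

The chain is Feller on a compact space, so $\nu$ exists. The map $Z\mapsto Mx$ has nonzero Jacobian off a hyperplane, so $Mx$ has a density and $\nu$ charges no proper subspace. Stationarity gives $\int\mathbb E\log\Vert\Pi_tx\Vert\,d\nu=t\int\mathbb E\log\Vert Mx\Vert\,d\nu$. This proves (3) for $\Psi=\log\Vert\cdot\Vert$, and bounded angular terms cancel by stationarity. ∎

### C.3 Power-law tails

Fix an $n\times n$ matrix $A\succ0$, and let $N=I-WW^\top A$ with $W\sim N(0,I_n)$. Note that $AN=N^\top A$. Taking $W=v/\sqrt{v^\top Av}$ gives $Nv=0$, so compactness yields

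$$\inf_{\Vert v\Vert=1}\mathbb P(\Vert Nv\Vert<\delta)>0\qquad\text{for every }\delta>0.\tag{4}$$

The function $\Lambda$ is convex and vanishes at $0$. It tends to infinity because $\Lambda(p)\ge\log\mathbb E|\det N|^{p/n}$. Jensen's inequality gives $\Lambda(p)\ge p\lambda(A)$. If $\lambda(A)<0$, then $\mathbb E\Vert N_t\cdots N_1\Vert^p<1$ for some $t$ and all small $p>0$. Consequently $\alpha>0$ if and only if $\lambda(A)<0$. In that case $\Lambda<0$ on $(0,\alpha)$ and $\Lambda(\alpha)=0$.

We use the following form of Kesten's theorem (Guivarc'h and Le Page, 2016, Theorem 5.2, as restated by Damek and Mentemeier, 2024). For $n=1$ it is due to Kesten (1973) and Goldie (1991), and $\log|N|$ must also be nonarithmetic.

> Let $(N,Q)$ be random in $GL_n(\mathbb R)\times\mathbb R^n$, with negative Lyapunov exponent and $\Lambda(\alpha)=0$ for some $\alpha>0$. Suppose the semigroup generated by the support of $N$ preserves no finite union of nonzero proper subspaces and no proper convex cone, and contains a matrix with a simple dominant eigenvalue. Suppose $v\mapsto Nv+Q$ has no almost sure fixed point. Suppose also that $\Vert Q\Vert^{\alpha+\delta}$ and $\Vert N\Vert^\alpha\max(\Vert N\Vert,\Vert N^{-1}\Vert)^\delta$ are integrable for some $\delta>0$. Then, for the solution of $U\overset d=NU+Q$, the measures $t^\alpha\mathbb P(\Vert U\Vert>t,\ U/\Vert U\Vert\in\cdot)$ converge weakly to a finite nonzero measure $\sigma$.

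When $\alpha>0$, the hypotheses hold with $Q=GW$. For $v\ne0$, the vector $Nv$ has a density, and it equals $-v$ when $W=v\sqrt{2/v^\top Av}$. The eigenvalue $1-W^\top AW$ is dominant when $W^\top AW>2$. The independent factor $G$ excludes a fixed point. Finally, $\Vert N^{-1}\Vert\le1+\Xi/|1-W^\top AW|$, so (1) and Hölder's inequality give the moment condition. The solution is

$$U=\sum_{t\ge1}N_1\cdots N_{t-1}G_tW_t .$$

## Appendix D. The potential of the flat system

Let $K=\operatorname{diag}(\varepsilon B,A)$, where $B$ is any fixed invertible symmetric $k\times k$ matrix. Split $x=(y,v)$ and $Z=(\xi,W)$, and put $w=W^\top Av$ and $\zeta=\xi^\top By$. Write $x'=(y',v')$ for one step with $\varepsilon=0$, and $x''=(y'',v'')$ for the actual step:

$$y'=y-w\xi,\qquad v'=Nv,\qquad y''=y'-\varepsilon\zeta\xi,\qquad v''=v'-\varepsilon\zeta W .$$

For $y\neq0$ and $0<q<1$,

$$\mathbb E(\Vert y\Vert/\Vert y'\Vert)^q+\mathbb E(\Vert y\Vert/\Vert y''\Vert)^q\le C_q.\tag{5}$$

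To see this, project onto $y$. Apply (2) first to the Gaussian $w$, which is independent of $\xi$, and then to $\Vert\xi\Vert^2$ given the direction of $\xi$.

Assume $\alpha>0$ for the rest of this appendix. Put $\beta=\alpha$ if $\alpha<2$, and otherwise fix any $\beta\in(1,2)$. Fix $p$ with

$$\beta/2<p<\min(\beta,1).$$

The *flat system* is the iteration with $\varepsilon=0$:

$$v_t=N_t\cdots N_1v,\qquad w_t=W_t^\top Av_{t-1},\qquad y_t=y-\sum_{j\le t}w_j\xi_j .$$

Define the random seminorm $T(v)=(\sum_{t\ge1}w_t^2)^{1/2}$, which is finite because $\lambda(A)<0$. Given all the $W_j$, the vector $y_t$ is Gaussian, and $y_\infty\sim N(y,T(v)^2I)$. By (2),

$$\mathbb E[\Vert y_t\Vert^{-q}\mid(W_j)]\le C_q(\Vert y\Vert+|w_1|)^{-q},\qquad1\le t\le\infty,\quad0<q<1.\tag{6}$$

For unit $x$ the right side has bounded mean, because $w_1\sim N(0,\Vert Av\Vert^2)$.

**Lemma 2.** *We have $\mathbb P(T(v)>t)\le C(\Vert v\Vert/t)^\beta$. If $\alpha<2$, then $t^\alpha\mathbb P(T(v)>t)\to h(v)$, where $h(v)\asymp\Vert v\Vert^\alpha$ and $\mathbb Eh(Nv)=h(v)$. Moreover, with $U$ independent of $(W,G)$,*

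$$\kappa_A:=\mathbb E[h(NU+GW)-h(NU)]\in(0,\infty).$$

*Proof.* The identity $AN=N^\top A$ gives $v^\top AU=\sum_tG_tw_t\overset d=T(v)G$. Hence

$$\mathbb P(T(v)>t)\,\mathbb P(|G|>1)\le\mathbb P(|v^\top AU|>t),$$

and Kesten's theorem proves the first claim.

Let $\alpha<2$. The same theorem gives $t^\alpha\mathbb P(|v^\top AU|>t)\to\int|v^\top A\theta|^\alpha\sigma(d\theta)$. We use two standard facts (Bingham et al., 1987, §8.1), in which the positive proportionality factors depend only on $\alpha$.

- For symmetric $X$, if $t^\alpha\mathbb P(|X|>t)\to a$, then $s^{-\alpha}(1-\mathbb E\cos sX)$ tends to a multiple of $a$ as $s\downarrow0$.
- For $T\ge0$, if $s^{-\alpha}(1-\mathbb Ee^{-s^2T^2/2})\to a$, then $t^\alpha\mathbb P(T>t)$ tends to a multiple of $a$.

Since $\mathbb E\cos(sTG)=\mathbb Ee^{-s^2T^2/2}$, the limit $h$ exists and equals $c\int|v^\top A\theta|^\alpha\sigma(d\theta)$. In particular,

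$$|h(v+e)-h(v)|\le C\Vert e\Vert^{\alpha/2}(\Vert v\Vert+\Vert e\Vert)^{\alpha/2}.\tag{7}$$

Next, $T(v)^2=w_1^2+\tilde T(N_1v)^2$ for an independent copy $\tilde T$ of $T$. Thus $t^\alpha\mathbb P(T(v)>t\mid W_1)$ tends to $h(N_1v)$ and is at most $C(|w_1|^\alpha+\Vert N_1v\Vert^\alpha)$. Dominated convergence gives $h(v)=\mathbb Eh(Nv)$. The zero set of $h$ is a proper subspace and $Nv$ has a density, so $h(v)>0$ for $v\ne0$.

Finiteness of $\kappa_A$ follows from (7) and $\mathbb E\Vert U\Vert^{\alpha/2}<\infty$. This constant is an analogue of the tail constant of Goldie (1991). To prove that it is positive, put $h_s=\min(h,s)$. Dominated convergence and $U\overset d=NU+GW$ give

$$\kappa_A=\lim_{s\to\infty}\mathbb E[h_s(U)-h_s(NU)].$$

Given $U$, the expectation inside the limit is nonnegative by Jensen's inequality. On the event $s\le h(U)\le Rs$ it is at least

$$\tfrac s2\,\mathbb P(h(NU)\le s/2\mid U)\ge c_Rs,$$

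by (4). For a large fixed $R$, Kesten's theorem shows that this event has probability at least $c/s$ for large $s$. Hence $\kappa_A>0$. ∎

**Lemma 3.** *Let $\varphi(s)=\mathbb E\log\Vert e_1+s\xi\Vert$, with $\xi\sim N(0,I_k)$. Then $|\varphi'(s)|\le Cs/(1+s^2)$ for $s>0$. For $0<\alpha<2$,*

$$c_k(\alpha):=\int_0^\infty\varphi'(s)s^{-\alpha}ds=\frac{2^{\alpha/2-1}\pi}{\sin(\pi\alpha/2)}\cdot\frac{\Gamma(k/2)}{\Gamma((k-\alpha)/2)} .$$

*Proof.* Put $\theta=1/(2s^2)$. Then $\Vert e_1+s\xi\Vert^2\overset d=s^2\chi^2_{k+2J}$, where $J$ is Poisson with mean $\theta$. Since $\mathbb E\log\chi^2_{j+2}-\mathbb E\log\chi^2_j=2/j$, differentiation gives

$$s\varphi'(s)=1-\theta\,\mathbb E\frac1{k/2+J}=\theta\int_0^\infty e^{-\theta t}\omega(t)\,dt,\qquad\omega(t)=1-(1-t)^{k/2-1}\mathbf 1_{t<1}.$$

This expression is bounded. It is $O(1/\theta)$ as $\theta\to\infty$, because $\omega(t)=O(t)$ near $0$. That proves the derivative bound. By Fubini's theorem,

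$$c_k(\alpha)=2^{\alpha/2-1}\Gamma(1+\alpha/2)\int_0^\infty t^{-1-\alpha/2}\omega(t)\,dt .$$

Analytic continuation of the beta integral shows that the last integral equals $-\Gamma(-\alpha/2)\Gamma(k/2)/\Gamma((k-\alpha)/2)$. The reflection formula finishes the proof. ∎

Define $F(v)=\mathbb E\varphi(T(v))$ and the potential $V(x)=\mathbb E\log\Vert y_\infty\Vert$. For $y\ne0$,

$$V(x)=\log\Vert y\Vert+F(v/\Vert y\Vert).$$

By (6) and Lemma 2, $V$ is bounded on the unit sphere. The Markov property gives $\mathbb EV(x')=V(x)$.

**Lemma 4.** *For all $v,e$,*

$$|F(v+e)-F(v)|\le C\min\{\Vert e\Vert^p,\ \Vert e\Vert^{\beta/2}(\Vert v\Vert+\Vert e\Vert)^{\beta/2}\}.\tag{8}$$

*If $\alpha<2$, then $\varepsilon^{-\alpha}F(\varepsilon v)\to c_k(\alpha)h(v)$ locally uniformly as $\varepsilon\downarrow0$. Finally, for some $q>1$ and all $x\ne0$,*

$$\Vert V(x'')-V(x')\Vert_{L^q}\le C\varepsilon^p.\tag{9}$$

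*Proof.* Lemma 3 gives

$$|\varphi(s)-\varphi(t)|\le C\log(1+|s-t|)\min\{1,\max(s,t)\}.$$

Also $|T(v+e)-T(v)|\le T(e)$. By Lemma 2, $\mathbb E\log(1+T(e))\le C\Vert e\Vert^p$ and $\mathbb E\log^2(1+T(e))\le C\Vert e\Vert^\beta$. The first estimate gives the first bound in (8). The second, with Cauchy–Schwarz and $\min(1,s)\le2\log(1+s)$, gives the other.

For the limit, apply dominated convergence to $F(\varepsilon v)=\int_0^\infty\varphi'(s)\mathbb P(T(v)>s/\varepsilon)\,ds$. The rescaled functions are equicontinuous on bounded sets by (8).

Finally, (8) and the boundedness of $s\varphi'(s)$ imply

$$|V(x'')-V(x')|\le C\Vert x''-x'\Vert^p(\Vert y'\Vert^{-p}+\Vert y''\Vert^{-p}).$$

Since $\Vert x''-x'\Vert\le\varepsilon\Vert y\Vert\Xi$, Hölder's inequality and (5) give (9) whenever $pq<1$. ∎

## Appendix E. Proving the main result

Let $\nu_\varepsilon$ be a stationary law for $K=\operatorname{diag}(\varepsilon B,A)$, and put $\lambda_\varepsilon=\lambda(K)$.

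### E.1 The case $\alpha>0$

**Lemma 5.** *We have $\int\Vert v\Vert^p\,d\nu_\varepsilon\le C\varepsilon^p$.*

*Proof.* Let $\Delta(x)=\Vert v\Vert/\Vert x\Vert$. From a unit vector $x$, run the flat system $x_t=(y_t,v_t)$ and the actual system $\tilde x_t$ with the same directions. By (6) and independence,

$$\mathbb E\Delta(x_t)^p\le C\Vert v\Vert^p\,\mathbb E\Vert N_t\cdots N_2\Vert^p\;\mathbb E\big[\Vert N_1\Vert^p(\Vert y\Vert+|w_1|)^{-p}\big].$$

The last factor is bounded by Hölder's inequality, and $\Lambda(p)<0$. We can therefore fix $t$ so that the right side is at most $\frac12\Vert v\Vert^p$.

For this $t$ we have $\Vert\tilde x_t-x_t\Vert\le\varepsilon\Xi$, so $\Delta(\tilde x_t)\le\Delta(x_t)+2\varepsilon\Xi/\Vert y_t\Vert$. Another use of (6) gives

$$\mathbb E\Delta(\tilde x_t)^p\le\tfrac12\Delta(x)^p+C\varepsilon^p .$$

Integrate against $\nu_\varepsilon$. ∎

**Proposition 2.** *We have $\lambda_\varepsilon=-\varepsilon\int y^\top By\,d\nu_\varepsilon+\mathcal R_\varepsilon$, where $\mathcal R_\varepsilon=O(\varepsilon^\beta)$. If $\alpha<2$, then*

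$$\mathcal R_\varepsilon=\varepsilon^\alpha\Big(c_k(\alpha)\kappa_A\int\Vert By\Vert^\alpha d\nu_\varepsilon+o(1)\Big).$$

*Proof.* Draw $x\sim\nu_\varepsilon$ independently of $Z$. Formula (3) and $\mathbb E[V(x')\mid x]=V(x)$ give the exact identity

$$\lambda_\varepsilon=\mathbb E[V(x'')-V(x')].$$

**Step 1: localization.** Choose $\delta\in(0,1)$ with $(2-\delta)p>\beta$. Define

$$\mathcal E=\{\Vert v\Vert\le\varepsilon^\delta,\ \Vert Z\Vert\le\log(1/\varepsilon)\}.$$

By Lemma 5, the first condition fails with probability $O(\varepsilon^{(1-\delta)p})$. Applying (9) conditionally on $x$, this failure contributes $O(\varepsilon^{(2-\delta)p})=o(\varepsilon^\beta)$. The second condition fails with probability smaller than every power of $\varepsilon$. Its contribution is negligible by (9) and Hölder's inequality. On $\mathcal E$, both $\Vert y'\Vert$ and $\Vert y''\Vert$ tend to $1$ uniformly.

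**Step 2: the drift.** On $\mathcal E$, Taylor expansion gives

$$\log\Vert y''\Vert-\log\Vert y'\Vert=-\varepsilon\zeta\,\xi^\top y+O\big(\varepsilon(\varepsilon+\Vert v\Vert)\Xi\big).$$

We have $\mathbb E[\zeta\,\xi^\top y\mid x]=y^\top By$ and $\mathbb E\Vert v\Vert\le C\varepsilon^p$. Hence this term contributes

$$-\varepsilon\int y^\top By\,d\nu_\varepsilon+O(\varepsilon^{1+(1-\delta)p}),$$

and the error is $o(\varepsilon^\beta)$.

**Step 3: the cusp.** The remaining contribution is $\varepsilon^\beta\,\mathbb ED_\varepsilon$, where

$$D_\varepsilon=\varepsilon^{-\beta}\big[F(v''/\Vert y''\Vert)-F(v'/\Vert y'\Vert)\big]\mathbf 1_{\mathcal E}.$$

The two arguments differ by at most $\varepsilon\Xi$, and the second has norm at most $\Vert v\Vert\Xi$. By (8),

$$|D_\varepsilon|\le(1+\Vert v\Vert/\varepsilon)^{\beta/2}\,\Xi,$$

with $\Xi$ depending only on $Z$. Since $p>\beta/2$, Lemma 5 shows that $D_\varepsilon$ is uniformly integrable. This proves $\mathcal R_\varepsilon=O(\varepsilon^\beta)$.

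**Step 4: the limit.** Let $\alpha<2$. By Lemma 5, the pairs $(y,v/\varepsilon)$ are tight. Let $(\bar y,\bar v)$ be any subsequential limit, so that $\Vert\bar y\Vert=1$. Stationarity passes to the limit and gives

$$(\bar y,\bar v)\overset d=\big(\bar y,\ N\bar v-(\xi^\top B\bar y)W\big).$$

Iterate this identity and use $N_t\cdots N_1\to0$. It follows that, given $\bar y$, the vector $\bar v$ has the law of $\Vert B\bar y\Vert U$. Lemma 4, uniform integrability and the homogeneity of $h$ now give

$$\mathbb ED_\varepsilon\to c_k(\alpha)\,\mathbb E\big[h(N\bar v-(\xi^\top B\bar y)W)-h(N\bar v)\big]=c_k(\alpha)\kappa_A\,\mathbb E\Vert B\bar y\Vert^\alpha .$$

Along the same subsequence, $\int\Vert By\Vert^\alpha d\nu_\varepsilon\to\mathbb E\Vert B\bar y\Vert^\alpha$. Every sequence $\varepsilon\downarrow0$ has such a subsequence, which proves the claim. ∎

### E.2 The case $\alpha=0$

**Proposition 3.** *If $\lambda(A)\ge0$, then $\lambda_\varepsilon\ge c/\log(1/\varepsilon)$ for small $\varepsilon$.*

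*Proof.* Let $\nu_A$ be a stationary law for $N$, and define $\chi(v)=\int\log|\theta^\top Av|\,\nu_A(d\theta)$. Since $\theta^\top ANv=(N\theta)^\top Av$, formula (3) gives

$$\mathbb E\chi(Nv)=\chi(v)+\lambda(A).$$

The left side is bounded on the unit sphere by (1). Hence $\chi(v)=\log\Vert v\Vert+O(1)$.

For $y,v\ne0$, put $s=\chi(v)-\log\Vert y\Vert$, and let $s''$ be its value after one step. Thus $e^s\asymp\Vert v\Vert/\Vert y\Vert$. Take $q=1/8$ and use $\log\Vert a\Vert-\log\Vert b\Vert\le C(\Vert a-b\Vert/\Vert b\Vert)^q$. Applying (5) to $y''$ and (1) to $\theta^\top Av''$ gives

$$\mathbb E\log\frac{\Vert y''\Vert}{\Vert y\Vert}\ge-C(\varepsilon+e^s)^q,\qquad\mathbb E\chi(v'')-\chi(v)\ge-C(\varepsilon e^{-s})^q.\tag{10}$$

We next show that for each $j\ge1$ there is $c_j>0$, independent of small $\varepsilon$, such that

$$\begin{aligned}\mathbb P\big(s''\ge\max(s,\log\varepsilon)+j\big)&\ge c_j&&\text{if }s\le0,\\ \mathbb P\big(s''\le\min(s,0)-j\big)&\ge c_j&&\text{if }s\ge\log\varepsilon .\end{aligned}\tag{11}$$

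For the first bound, normalize $\Vert y\Vert=1$ and put $g=Kx$, so that $\Vert g\Vert\asymp\varepsilon+e^s\le2$. Consider the event

$$\Vert\xi\Vert<1,\qquad\Vert W\Vert>b,\qquad|Z^\top g|>\Vert g\Vert/4 .$$

It is a nonempty open set for each direction of $g$, so by compactness its probability is bounded below. For large $b$, on this event $\Vert v''\Vert\ge b|Z^\top g|/2$ and $\Vert y''\Vert\le1+|Z^\top g|$. Therefore $e^{s''}\ge cb\Vert g\Vert$, which suffices.

For the second bound, consider the event

$$\Vert Nv\Vert<\delta^2\Vert v\Vert,\qquad\delta<\Vert\xi\Vert<2\delta,\qquad w\,\xi^\top y\le0 .$$

Its probability is bounded below by (4). For small $\delta$, the identity $wW=v-Nv$ gives $|w|\asymp\Vert v\Vert$ and $\Vert W\Vert\le C$ on this event. Hence

$$\Vert y''\Vert\ge c\max(\Vert y\Vert,\delta\Vert v\Vert),\qquad\Vert v''\Vert\le\delta^2\Vert v\Vert+C\varepsilon\delta\Vert y\Vert .$$

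So $e^{s''}\le C\delta e^{\min(s,0)}$, which proves (11).

Now let $\mathcal I=[\log\varepsilon+R,-R]$, and let $\ell$ be its length. Let $\psi$ be the convex $C^1$ function that vanishes to the left of $\mathcal I$ and satisfies $\psi''=\mathbf 1_{\mathcal I}/\ell$. The function $\Psi(x)=\log\Vert y\Vert+\psi(s)$ is admissible in (3). Its drift equals

$$(1-\psi'(s))\,\mathbb E\log\frac{\Vert y''\Vert}{\Vert y\Vert}+\psi'(s)\,\mathbb E[\chi(v'')-\chi(v)]+\mathbb E\big[\psi(s'')-\psi(s)-\psi'(s)(s''-s)\big].$$

The last integrand is nonnegative by convexity.

For $s\in\mathcal I$, (10) bounds the first two terms below by $-Ce^{-qR}/\ell$, and (11) bounds the last below by $c_1/(2\ell)$. Fix $R$ so large that the sum is at least $c_1/(4\ell)$.

For $s\notin\mathcal I$, the first two terms are at least $-C(\varepsilon e^R)^q$, and the last is at least $c_{R+1}/(2\ell)$. For small $\varepsilon$ the drift is therefore at least $c/\ell$ in both cases, and (3) finishes the proof. ∎

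### E.3 Proof of Theorem 1 and Corollary 1

Take $B=-I_k$ and $\varepsilon=\eta\gamma$. If $\alpha>0$, Lemma 5 gives $\int\Vert y\Vert^2d\nu_\varepsilon=1-O(\varepsilon^p)$, and $1+p>\beta$. Proposition 2 then proves parts 1 and 2, with

$$C_A=\frac{2^{\alpha/2-1}\pi\,\kappa_A}{\sin(\pi\alpha/2)}>0 .$$

Proposition 3 proves part 3.

For the corollary, take $B\succ0$. If $\alpha>1$, the negative term of order $\varepsilon$ dominates in Proposition 2. If $0<\alpha<1$, the term of order $\varepsilon^\alpha$ dominates, and $c_k(\alpha)>0$. If $\alpha=0$, apply Proposition 3. ∎

## Appendix F. Saddles of any strength

**Proof of Theorem 2(a).** All constants in this proof are absolute. Write $K=\operatorname{diag}(-\varepsilon,a_2,\dots,a_d)$ with $\varepsilon=\eta\gamma$, and assume that $\theta=\Vert K\Vert_*^{1/2}$ is small. Define

$$P=\operatorname{diag}(1,P_2,\dots,P_d),\qquad P_i=\frac{a_i^2}{a_i+(1+\theta)\varepsilon}.$$

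Since $a_i\ge-\varepsilon$, we have $0<P_i\le|a_i|/\theta$, and so $\sum_{i\ge2}P_i\le\theta$.

Use the coordinates $z=P^{1/2}x$, normalized so that $\Vert z\Vert=1$. Put $t=z_1^2$, $g=Kx$ and

$$S=\sum_{i\ge2}g_i^2=\sum_{i\ge2}(a_i+(1+\theta)\varepsilon)z_i^2\le2\theta^2 .$$

Then $\Vert g\Vert^2=S+\varepsilon^2t\le3\theta^2$. The increment $D=-(Z^\top g)P^{1/2}Z$ has the following properties.

- Its mean $\mu=-Kz$ satisfies $\mu_1z_1=\varepsilon t$ and $\mu^\top z=\varepsilon-S+O(\theta\varepsilon)$.
- Its second moment $\mathbb EDD^\top=\Vert g\Vert^2P+2\mu\mu^\top$ equals $Se_1e_1^\top$ plus a positive semidefinite matrix of trace $O(\varepsilon^2+\theta S)$.
- For every $j$, $\mathbb E\Vert D\Vert^j\le C_j\Vert g\Vert^j$.

For $b\in\{0,4\}$, let $\Psi_b(z)=\log\Vert z\Vert+bz_1^2/\Vert z\Vert^2$. At a unit vector,

$$\nabla\Psi_b=z+2b(z_1e_1-tz),\qquad\tfrac12\partial_1^2\Psi_b=\tfrac12-t+b(1-t)(1-4t).$$

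The remainder of the second-order Taylor expansion has mean $O(\Vert g\Vert^3)$. On $\Vert D\Vert\le1/2$ this follows from bounded third derivatives. On the complement, which has probability $O(\Vert g\Vert^6)$, use Cauchy–Schwarz and $\mathbb E\Psi_b(z+D)^2\le C$. This last bound follows from (1), because $z^\top(z+D)$ has mean at least $1/2$. Altogether,

$$\mathbb E\Psi_b(z+D)-\Psi_b(z)=\varepsilon+S\big[b(4t^2-3t+1)-\tfrac12-t\big]+O(\theta(\varepsilon+S)).$$

Since $4t^2-3t+1\ge7/16$, the bracket is at least $1/4$ for $b=4$. For $b=0$ it is at most $-1/2$. For small $\theta$, the two drifts are therefore at least $(1-C\theta)\varepsilon$ and at most $(1+C\theta)\varepsilon$, respectively. Apply (3) to each. ∎

**Proof of Theorem 2(b).** We use subharmonicity in the manner of Herman (1983). Identify the span of the two lowest eigenvectors with $\mathbb C$. Let $y$ and $Re^{i\vartheta}$ be the components of $x$ and $Z$ in this plane. Let $b\in\mathbb C$ represent $\eta\operatorname{diag}(\gamma,\gamma_2)y$, and let $w$ be the contribution of the other coordinates to $Z^\top Kx$. The next value of $y$ is

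$$y^+=y+\tfrac12R^2b-wRe^{i\vartheta}+\tfrac12R^2\bar b\,e^{2i\vartheta}.$$

This is a polynomial in $e^{i\vartheta}$, and $\vartheta$ is uniform and independent of $(R,w)$. Jensen's formula gives

$$\mathbb E\log|y^+|\ge\mathbb E\log|y+\tfrac12R^2b|\ge\log|y|+\mathbb E\log(1+\tfrac12\eta\gamma_2R^2).$$

The variable $R^2/2$ is standard exponential. Iterate, and use $\Vert x\Vert\ge|y|$. ∎

**Proof of Theorem 2(c).** The lowest eigencoordinate evolves as $y^+=(1+\eta\gamma G^2)y-Gw$, where $w$ is a centered Gaussian independent of $G$. Conditioning on $G$, it suffices to show that $\varphi\ge-0.3$ when $k=1$.

The density of $\log|G|$ is at most $\sqrt{2/(\pi e)}$. For $t<1$, the event $|1-s^2G^2|<t$ confines $\log|G|$ to an interval of length $\operatorname{artanh}t$. Hence

$$\varphi(s)=\tfrac12\mathbb E\log|1-s^2G^2|\ge-\frac12\sqrt{\frac2{\pi e}}\int_0^1\frac{\operatorname{artanh}t}t\,dt=-\frac{\pi^2}{16}\sqrt{\frac2{\pi e}}>-0.3 .$$

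Rounding $|G|$ down to $\{0,\frac12,1,2\}$ shows that $\mathbb E\log(1+G^2)>0.32$. ∎

**Proof of Theorem 3.** Let $z_1,\dots,z_d$ be linearly independent atoms. Given a symmetric matrix $S$, define $H$ by $\eta z_i^\top Hz_l=S_{il}$. Then $H$ and $S$ have the same inertia. In the coordinates $x=\sum_ic_iz_i$, a step along $z_i$ replaces $c_i$ by $c_i-(Sc)_i$.

(a) Let $S$ be block diagonal, with $j$ blocks $\begin{pmatrix}1&2\\2&3\end{pmatrix}$ and all remaining blocks equal to $(1)$. Each $2\times2$ block has determinant $-1$. On such a block, the steps $1,2,2,1$ act as

$$(c_1,c_2)\to(-2c_2,c_2)\to(-2c_2,2c_2)\to(-2c_2,0)\to(0,0).$$

A single step annihilates a $1\times1$ block. Thus a fixed finite sequence of atoms has product zero, and this sequence almost surely occurs.

In particular, $\mathbb E\log\Vert\Pi_t\Vert=-\infty$ for some $t$. By Fatou's lemma this expectation is upper semicontinuous in $(\eta,H)$, so it is negative nearby. Subadditivity then gives $\lambda<0$ there.

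(b) For $z_1=(1,1)$ and $z_2=(1,-1)$, the matrix $S$ is orthogonally similar to $2\eta H$. For $\theta>1$ and even $m$, take

$$S=\begin{pmatrix}1&b\\b&1+\theta\end{pmatrix},\qquad b^2=(1+\theta)q,\qquad q=\frac{\theta^m}{\theta^m-1}.$$

Step 1 produces a multiple of $(-b,1)$. Then $m$ repetitions of step 2 turn the second coordinate into $q+\theta^m(1-q)=0$. A final step 1 gives zero.

We have $\det S=-(1+\theta)/(\theta^m-1)<0$. As $m\to\infty$, the eigenvalues of $S$ tend to $0$ and $2+\theta$, locally uniformly in $\theta>1$. For large even $m$, the intermediate value theorem therefore gives $\theta$ near $2a-2>1$ for which the top eigenvalue is exactly $2a$. ∎

## Appendix G. The escape time of ZOPGD

**Proof of Proposition 1.** Since $u^2\le r$, Taylor expansion gives

$$x_t=x_{t-1}-\eta Z_tZ_t^\top\nabla f(x_{t-1})+e_t,\qquad\Vert e_t\Vert\le r\Xi .$$

For $R\ge1$, put $|x|_R=\max(\Vert x\Vert,Rr)$ and $\ell_t=\log(|x_t|_R/(Rr))$. We first claim that

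$$\mathbb E[e^{|\ell_{t+1}-\ell_t|/8}\mid x_t]\le C,\tag{12}$$

uniformly in $x_t$, $R$ and $r$. Upward increments are controlled by $|x_{t+1}|_R\le\Xi|x_t|_R$. A downward increment requires $\Vert x_t\Vert>Rr$. In that case $\Vert x_t\Vert/|x_{t+1}|_R\le\Xi/|Q|$, where

$$Q=1-\eta\,(x_t^\top Z)(Z^\top\nabla f(x_t))/\Vert x_t\Vert^2 .$$

Either the mean or the standard deviation of $Q$ is at least $1/2$, so (1) gives (12).

Fix $\theta\in(0,\lambda)$. By Lemma 1, we can choose a block length $m$, and then a small $p\in(0,1/8)$, such that

$$\mathbb E\log^+\Vert\Pi_m\Vert<m(\lambda+\theta),\qquad\sup_{\Vert x\Vert=1}\mathbb E\Vert\Pi_mx\Vert^{-p}<e^{-pm(\lambda-\theta)}.$$

The second choice uses $\mathbb E\Vert\Pi_mx\Vert^{-p}=1-p\,\mathbb E\log\Vert\Pi_mx\Vert+O_m(p^2)$, which follows from (1).

If $|x_t|_R\le\delta$, Lipschitz continuity of the Hessian gives

$$\Vert x_{t+m}-M_{t+m}\cdots M_{t+1}x_t\Vert\le(\delta+1/R)\,\Xi\,|x_t|_R .$$

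Estimate (12) supplies uniform integrability. So for all small $\delta$, a large fixed $R$, and $r\le\delta/R$, the block increment $D=\ell_{t+m}-\ell_t$ satisfies

$$\begin{aligned}\mathbb E[D\mid x_t]&\le m(\lambda+\theta)&&\text{if }\Vert x_t\Vert\le\delta,\\ \mathbb E[e^{-pD}\mid x_t]&\le e^{-pm(\lambda-\theta)}&&\text{if }Rr\le\Vert x_t\Vert\le\delta .\end{aligned}$$

In the second region, Jensen's inequality also gives $\mathbb E[D\mid x_t]\ge m(\lambda-\theta)$. If $\Vert x_t\Vert<Rr$, then $\ell_t=0$ and $D\ge0$, and the last Gaussian perturbation gives $\mathbb P(D\ge1\mid x_t)\ge c_R>0$. Consequently, for a large constant $C'$, the process $\ell_t-C'e^{-p\ell_t}$ has block drift at least $m(\lambda-\theta)$ throughout the ball of radius $\delta$.

Stop after $J=\lceil\tau/m\rceil$ blocks. The difference between $\ell_{mJ}$ and $\log(\delta/(Rr))$ is at most the oscillation of $\ell$ in the last block. Bounding this by the square root of the sum of all squared block oscillations shows, by (12), that its mean is at most $C\sqrt{\mathbb EJ}$. Optional stopping at truncations of $J$ first gives $\mathbb EJ<\infty$. Optional stopping at $J$ then gives

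$$m(\lambda-\theta)\mathbb EJ-C\sqrt{\mathbb EJ}-C\le\log(1/r)\le m(\lambda+\theta)\mathbb EJ+C\sqrt{\mathbb EJ}+C .$$

Since $|\tau-mJ|\le m$, the result follows by letting $r\to0$, then $\delta\to0$, and finally $\theta\to0$. ∎
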